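# How Much Does Chaining Lose? Tight Exponents for Empirical Programs with One Reference Class

Claude

*Autonomous unpublished manuscript*

## Abstract

Ng and Subrahmanian compile an empirical program by chaining its clauses two at a time. We ask how much accuracy must be lost by any sound rules with at most $t$ premises. The rules may form arbitrary empirical clauses over the $k$ predicate symbols of the program. Loss is the factor by which exception rates must be inflated before chaining recovers everything that the inflated program entails. Let $\alpha=\log_2\frac{t}{t-1}$. For programs whose clauses all refer to the whole population, the worst-case factor is $\Theta(k^{\alpha})$, with absolute constants. For detecting inconsistency of such programs, and fixed $t$, it is $\Theta(k^{\alpha/2})$. This saving requires intermediate clauses about other reference classes: without them the factor is again $\Theta(k^{\alpha})$. For programs with several reference classes and fixed $t$, recovering all consequences needs a factor at least exponential in $k$.

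## 1 Introduction

There are two standard ways to reason with interval probabilities. One solves a linear program with a variable for every combination of properties. The other applies inference rules to a few statements at a time, and so explains its answers [2, 4]. The empirical programs of Ng and Subrahmanian [10] use both. Consistency is checked by constraint solving, while queries are answered from a program compiled by *chaining*.

Rules with boundedly many premises are known to be incomplete when only conjunctions of properties can be named [9]. The chaining of [10], however, ranges over all complex predicate symbols, so any Boolean combination of properties can hold an intermediate result. It also has a rule that changes the body of a clause, that is, its reference class.

The aim of this paper is to measure how close this kind of chaining can come to the semantics. We allow every sound rule with at most $t$ premises, and derivations of any length. Throughout, $t\ge2$, there are $k\ge1$ predicate symbols, and
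$$\alpha=\log_2\frac{t}{t-1},\qquad \beta=1/\alpha .$$
We call a program *flat* if all its clauses have null bodies, so that its only reference class is the whole population.

The first contribution concerns queries. For flat programs, chaining is complete up to a factor between $k^\alpha/4$ and $256k^\alpha$ in the exception rates (Theorem 1). Two premises thus lose a factor of order $k$, three lose about $k^{0.585}$, and four about $k^{0.415}$. A constant factor is attainable exactly when $t=\Omega(\log k)$. Without flatness, the factor is at least exponential in $k$ for fixed $t$ (Theorem 2).

The second contribution is a strong form of incompleteness. For fixed $t$, there are flat programs with $k$ clauses and an empty context that force a frequency to be $O(k^{-\alpha/2})$, although chaining derives no upper bound below 1 (Theorem 3).

The third contribution concerns consistency. For flat programs and fixed $t$, the factor needed to detect inconsistency is $\Theta(k^{\alpha/2})$. If derivations must also be flat, it is $\Theta(k^{\alpha})$ (Theorem 4). Conditional reasoning therefore halves the exponent, even though the input contains no conditional statement.

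## 2 Empirical Programs and Derivations

### 2.1 Programs and Relaxations

We use the language of [10] with unary predicate symbols $P_1,\dots,P_k$, rational probability bounds, and no ground clauses. A *cell* is a truth assignment to the predicate symbols. The context $C$ consists of universally quantified clauses. Its only effect is to specify the set $\Omega$ of cells that may be inhabited. We assume $\Omega\neq\emptyset$; every nonempty set of cells arises from some context. A complex predicate symbol is identified with the subset of $\Omega$ on which it is true.

An interpretation is a finite nonempty population distributed over $\Omega$. We write $\|F\|$ for the number of individuals in $F$, and $\mathrm{fr}(F)=\|F\|/\|\Omega\|$. The *empirical clause* $[c_1,c_2]\,F(X)\leftarrow G(X)$, where $0\le c_1\le c_2\le1$, holds if
$$c_1\|G\|\le\|F\cap G\|\le c_2\|G\|.$$
It is *flat* if $G=\Omega$. A *program* $\langle C,E\rangle$ consists of a context and a finite set $E$ of empirical clauses. Unlike [10], we admit the ranges $[0,0]$ and $[1,1]$. The programs in our lower bounds do not use them.

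**Definition 1** A *$t$-derivation* from $\langle C,E\rangle$ is a finite sequence of empirical clauses, each of which belongs to $E$ or is entailed by $C$ and at most $t$ earlier clauses. It is *flat* if all its clauses are flat. It is a *$t$-refutation* if it ends with $\mathrm{fr}(\Omega)\le0$. □

Each rule of the chaining procedure in [10, Algorithm 3] is sound and has at most two empirical premises. Every empirical clause that it produces is therefore 2-derivable.

**Example 1** Let the context be empty, and let each of $P_1,P_2,P_3$ have frequency at most $0.1$. Then at most $15\%$ of the population has two or more of these properties. This is one step with three premises. Lemma 4 will show that no 2-derivation gives a bound below $2/11$. □

**Definition 2** For rational $\gamma\ge1$, the *relaxation* $E^\gamma$ replaces each range $[c_1,c_2]$ of $E$ by
$$[\max\{0,1-\gamma(1-c_1)\},\ \min\{1,\gamma c_2\}].$$
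We define three infima over such $\gamma$. In each, the condition must hold for all flat programs $\langle C,E\rangle$ with $k$ predicate symbols.

1) $Q_t(k)$: every empirical clause entailed by $\langle C,E^\gamma\rangle$ is $t$-derivable from $\langle C,E\rangle$.

2) $R_t(k)$: if $\langle C,E^\gamma\rangle$ is inconsistent, then $\langle C,E\rangle$ has a $t$-refutation.

3) $R^{\rm flat}_t(k)$: as in 2), with a flat $t$-refutation. □

Completeness corresponds to $\gamma=1$. Relaxation multiplies the tolerated rate of exceptions, so it is most informative for ranges near 0 or 1.

Since $e\le(t/(t-1))^t\le4$, we have $1/t\le\alpha\le2/t$. In particular, $\beta\ge1$ and $4^\beta\ge2^t\ge2t$.

### 2.2 The Constraint Version of a Derivation

**Definition 3** A *comparison* $(A,B,r)$, with disjoint $A,B\subseteq\Omega$ and rational $r\ge0$, states that $\|A\|\le r\|B\|$. It is *proper* if $A\ne\emptyset$. □

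A comparison is the clause with head $A$, body $A\cup B$ and range $[0,r/(1+r)]$. Conversely, a clause is the conjunction of at most two comparisons, its *halves*. They are $(F\cap G,\,G\setminus F,\,c_2/(1-c_2))$ if $c_2<1$, and $(G\setminus F,\,F\cap G,\,(1-c_1)/c_1)$ if $c_1>0$.

**Lemma 1** Suppose that $C$ and finitely many clauses entail a proper comparison $(A,B,r)$. Then there is a nonempty family of proper halves $(A_i,B_i,r_i)$, at most one from each clause, and there are rationals $y_i>0$, such that
$$1_A-r1_B\le\sum_i y_i(1_{A_i}-r_i1_{B_i})\quad\text{on }\Omega. \tag{1}$$

*Proof.* The constraints are rational and homogeneous, so entailment over nonnegative integer vectors agrees with entailment over nonnegative real vectors. By Farkas' lemma, $1_A-r1_B$ is at most a nonnegative rational combination of the functions $1_{F\cap G}-c_21_G$ and $c_11_G-1_{F\cap G}$.

The two functions of one clause have a nonpositive sum, so we may subtract the smaller of their coefficients from both. We may also delete every nonpositive function. The remaining terms have the form in (1), and at least one remains because $A\ne\emptyset$. □

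Conversely, (1) is a sound inference. We may therefore prove facts about proper $t$-derivable comparisons by induction, starting from the halves of $E$ and using steps (1) with at most $t$ terms.

## 3 Chaining for Query Processing

### 3.1 Repeated Voting

Write the halves of a flat program as $\mathrm{fr}(A_i)\le c_i$. A *cover* of $F$ is a family of rationals $y_i\ge0$ with $\sum y_i1_{A_i}\ge1_F$. Its *cost* is $\sum y_ic_i$. We regard a frequency bound of 1 or more as trivially derivable.

**Lemma 2** Let $F$ have a cover of cost $\tau$. For each integer $h\ge0$ there is a random set $U\subseteq\Omega$ such that:

i) for every outcome, $\mathrm{fr}(U)\le32\cdot2^{h\alpha}\tau$ has a flat $t$-derivation, and

ii) each cell of $F$ lies outside $U$ with probability at most $q_h=2^{-2^h-2h-3}$.

Consequently, $\mathrm{fr}(F)\le c$ has a flat $t$-derivation for some $c\le64k^\alpha\tau$.

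*Proof.* For $h=0$, select each $i$ independently with probability $\min\{1,4y_i\}$, and let $U$ be the union of the selected $A_i$. A cell of $F$ is missed with probability at most $e^{-4}$. With probability at least $1/2$, the selected $c_i$ sum to at most $8\tau$. Condition on this event. The probability of missing a cell becomes at most $2e^{-4}<q_0$, and successive unions derive $\mathrm{fr}(U)\le8\tau$.

To pass from $h$ to $h+1$, take $m=\min\{t,2^{h+1}\}$ independent copies of $U$, and keep the cells lying in at least $m-1$ of them. If each copy has frequency at most $c$, one step bounds the frequency of the new set by $mc/(m-1)$. A cell of $F$ is missed with probability at most $\binom m2q_h^2\le2^{2h+1}q_h^2=q_{h+1}$. Assertion i) follows from
$$\frac m{m-1}\le\frac{2^\alpha}{1-2^{-h-1}}\qquad\text{and}\qquad\prod_{j\ge1}(1-2^{-j})>\frac14 .$$

Finally, take $h=\lceil\log_2k\rceil$. Then $2^kq_h<1$, so some outcome contains $F$. Moreover, $2^{h\alpha}\le2k^\alpha$. □

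### 3.2 The Limit of a Single Step

A round of voting among $t$ sets roughly squares the chance of missing a cell, at the price of a factor $2^\alpha$. The following inequality will show that no other rule offers a better exchange.

**Lemma 3** Consider at most $t$ pairs of numbers $x_i>0$, $y_i\ge0$, and put $X=\sum y_ix_i$. There is a set $S$ of indices with
$$\sum_{i\notin S}y_i<1\qquad\text{and}\qquad\sum_{i\in S}x_i^\beta\le X^\beta .$$

*Proof.* Add pairs with $y_i=0$ until there are $t$. We prove the following claim.

(∗) For any $z_1,\dots,z_t>0$ there is a random set $S$ such that $\sum_{i\in S}z_i\le1$ always, and $\Pr(i\notin S)\le z_i^\alpha$ for each $i$.

Given (∗), take $z_i=(x_i/X')^\beta$ with $X'>X$. The expectation of $\sum_{i\notin S}y_i$ is at most $X/X'<1$, so the lemma holds with $X'$ in place of $X$. There are finitely many sets $S$, so we may let $X'$ decrease to $X$.

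We prove (∗) by induction on $t$. Let $t=2$, so that $\alpha=1$. If $z_1+z_2\le1$, take both indices. Otherwise take $\{i\}$ with probability $\max\{0,1-z_i\}$, and $\emptyset$ with the remaining probability.

Let $t\ge3$, and let $\alpha'>\alpha$ be the exponent belonging to $t-1$. We first show that
$$(1-z)^\alpha(1-z^{\alpha'})\ge1-z^\alpha\qquad(0<z\le1/2). \tag{2}$$
Put $z=2^{-h}$ with $h\ge1$, and let $a=(t-1)/t$ and $b=(t-2)/(t-1)$. Then $z^\alpha=a^h$ and $z^{\alpha'}=b^h$. By convexity, $(1-x^h)/(1-x)$ is nondecreasing on $(0,1)$. Comparing $x=b/a$ with $x=b$ gives $1-(b/a)^h\ge(1-b^h)/(t-1)$. Hence
$$a^h-b^h\ge\frac{a^{h-1}}t(1-b^h)\ge\frac{2z}t(1-b^h).$$
Concavity on $[0,1/2]$ gives $(1-z)^\alpha\ge1-2z/t$. These two estimates imply (2).

Now let $w=z_t$ be the largest of the numbers. If $w\ge1$, omit index $t$ and apply the induction hypothesis to the others. Suppose $w<1$. With probability $w^\alpha$, omit $t$ and apply the hypothesis to $z_1,\dots,z_{t-1}$. With the remaining probability, include $t$ and apply the hypothesis to the numbers $z_i/(1-w)$. An index $i<t$ with $z_i=z$ is omitted with probability at most
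$$f(z)=w^\alpha z^{\alpha'}+(1-w^\alpha)\min\{1,z/(1-w)\}^{\alpha'} .$$

We need $f(z)\le z^\alpha$ for $z\le w$. On $(0,1-w]$ the ratio $f(z)/z^\alpha$ increases. On $[1-w,1]$ the function $f$ is convex in $z^\alpha$, and $f(1)=1$. It therefore suffices to check $z=\min\{w,1-w\}$. If $w\ge1/2$, this is (2) at $z=1-w$. If $w<1/2$, then (2) at $z=w$ gives
$$f(w)\le w^{\alpha+\alpha'}+w^\alpha\frac{1-w^\alpha}{(1-w)^\alpha}\le w^\alpha. \qquad\square$$

We now introduce the programs used in the lower bounds. Identify a cell with the set $Z\subseteq[k]=\{1,\dots,k\}$ of indices of the predicate symbols that are *false* in it.

**Definition 4** For rational $0<\varepsilon\le1$, let $E_\varepsilon$ consist of the flat clauses
$$[0,\varepsilon/(1+\varepsilon)]\ P_i(X)\leftarrow\qquad(1\le i\le k).$$
Let $M=\{Z:|Z|\le k/2\}$. A set $W\subseteq[k]$ *excludes* $A$ if no superset of $W$ belongs to $A$. □

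The $i$-th clause is the comparison $(\{Z:i\notin Z\},\{Z:i\in Z\},\varepsilon)$. An individual in $M$ has at least half of the $k$ properties. Averaging over $i$ therefore shows that
$$E_\varepsilon^\gamma\ \text{ entails }\ \mathrm{fr}(M)\le\frac{2\gamma\varepsilon}{1+\varepsilon}<2\gamma\varepsilon. \tag{3}$$

**Lemma 4** Let the context be empty, and let $(A,B,r)$ be proper and $t$-derivable from $E_\varepsilon$. Then $[k]\in B$, $r\ge\varepsilon$, and $A$ is excluded by a set of size at most $(r/\varepsilon)^\beta$. Moreover, every step (1) satisfies $r\ge\sum y_ir_i$.

*Proof.* For the $i$-th clause, take the set $\{i\}$. Consider a step (1) whose premises have excluding sets $W_i$ of the stated sizes. At the cell $[k]$, its right side is $-\sum y_ir_i<0$. Hence $[k]\in B$ and $r\ge\sum y_ir_i$.

Apply Lemma 3 with $x_i=r_i/\varepsilon$, and let $W=\bigcup_{i\in S}W_i$. Then $|W|\le(r/\varepsilon)^\beta$. At every superset of $W$, the right side of (1) is at most $\sum_{i\notin S}y_i<1$, so $W$ excludes $A$. Since $A\ne\emptyset$, we have $W\neq\emptyset$, and so $r\ge\varepsilon$. □

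### 3.3 The Loss in Query Answering

**Theorem 1** For all $k\ge1$ and $t\ge2$, the factor for flat programs satisfies
$$k^\alpha/4\le Q_t(k)\le256k^\alpha .$$

*Proof.* Suppose $\gamma$ satisfies condition 1) of Definition 2. Take the empty context and $\varepsilon<1/(2\gamma)$. By (3), $\mathrm{fr}(M)\le2\gamma\varepsilon$ is derivable from $E_\varepsilon$. Any set excluding $M$ has more than $k/2$ elements, so Lemma 4 gives
$$\frac{2\gamma\varepsilon}{1-2\gamma\varepsilon}\ge\varepsilon(k/2)^\alpha .$$
Letting $\varepsilon\to0$ yields $\gamma\ge k^\alpha/4$.

For the upper bound, let $\gamma\ge256k^\alpha$. It suffices to derive each proper comparison $(A,B,r)$ entailed by $\langle C,E^\gamma\rangle$, since two halves can be joined in one step. In the notation of Section 3.1, Lemma 1 gives $y_i\ge0$ with
$$1_A-r1_B\le\sum y_i1_{A_i}-v,\qquad v=\gamma\sum y_ic_i. \tag{4}$$
We apply Lemma 2 in each of three cases.

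- If $v=0$, then $y$ covers $A$ at cost 0, and we derive $\mathrm{fr}(A)\le0$.
- If $v>2r$, then $y/(v-r)$ covers $\Omega$ at cost at most $2/\gamma$. We derive $\mathrm{fr}(\Omega)\le1/2$, which entails every clause.
- If $0<v\le2r$, then $y$ covers $A$ at cost at most $2r/\gamma$, and $y/v$ covers $\Omega\setminus B$ at cost $1/\gamma$. We derive $\mathrm{fr}(A)\le r/2$ and $\mathrm{fr}(\Omega\setminus B)\le1/4$. Together they entail $(A,B,r)$. □

The next theorem shows that the restriction to flat programs is needed.

**Theorem 2** If condition 1) of Definition 2 holds for all programs with $k$ predicate symbols, flat or not, then $\gamma\ge\lfloor2^{(k-1)/t}/e\rfloor$.

*Proof.* Call this integer $g$. We may assume $g\ge2$. Put $m=gt$. Let $\Omega$ consist of cells $a_1,\dots,a_m$ and a cell $b_J$ for each $t$-element set $J\subseteq[m]$. There are enough cells, as $m+\binom mt\le2(eg)^t\le2^k$. Let $E$ consist of the comparisons $(\{a_i\},\{b_J:i\in J\},\varepsilon)$.

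Let $(A,B,r)$ be proper and derivable. A population lying entirely in $b_J$ is a model, so $b_J\notin A$. For $i\in J$, one individual in $a_i$ together with sufficiently many in $b_J$ is also a model. So $a_i\in A$ and $i\in J$ imply $b_J\in B$.

We claim that $r\ge\varepsilon|A|$, where $|A|$ counts cells. This holds for $E$. In a step (1), the preceding observation gives a cell $b_J$ lying in every $B_i$, because there are at most $t$ premises. Evaluating (1) there, and then summing (1) over $A$, we obtain
$$r\ge\sum y_ir_i\ge\varepsilon\sum y_i|A_i|\ge\varepsilon|A|.$$

For small $\varepsilon$, relaxation replaces the ratio $\varepsilon$ by $\varepsilon'=\gamma\varepsilon/(1+\varepsilon-\gamma\varepsilon)$. Summing the relaxed clauses gives the comparison of all $a$-cells with all $b$-cells, with ratio $t\varepsilon'$. If it is derivable, then $t\varepsilon'\ge m\varepsilon$. Letting $\varepsilon\to0$ gives $\gamma\ge g$. □

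## 4 Chaining for Consistency Checking

### 4.1 Leaving the Reference Class

Lemma 2 keeps voting until $U$ contains every cell of interest. A refutation can stop earlier, by using the rule
$$\frac{(A_1,B_1,1)\qquad(A_2,B_2,1)}{\big(A_1\cap A_2,\ (B_1\cup B_2)\setminus(A_1\cup A_2),\ 1\big)}. \tag{5}$$
If $(A,B,1)$ denotes the conclusion, then $2(1_A-1_B)\le1_{A_1}-1_{B_1}+1_{A_2}-1_{B_2}$, so the rule is sound. It keeps the ratio at 1 and changes the reference class. Once $B$ is empty, every cell of $A$ is known to be uninhabited.

**Lemma 5** $R^{\rm flat}_t(k)\le64k^\alpha$ and $R_t(k)\le256k^{\alpha/2}$.

*Proof.* Suppose $\langle C,E^\gamma\rangle$ is inconsistent. Then (4) holds for $(\Omega,\emptyset,0)$, so $y/(1+v)$ covers $\Omega$ at cost less than $1/\gamma$. If $\gamma\ge64k^\alpha$, Lemma 2 gives a flat derivation of $\mathrm{fr}(\Omega)\le c$ with $c<1$, and hence a flat refutation.

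Now let $\gamma\ge256k^{\alpha/2}$. Choose $L=2^h$ with $2\sqrt k\le L<4\sqrt k$. Lemma 2 gives a random $U$ for which $\mathrm{fr}(U)\le1/2$, that is, $(U,\Omega\setminus U,1)$, is derivable. Starting from this random comparison, repeatedly apply (5) to two independent copies.

Fix a cell. After $j$ rounds, let $a_j$ be the probability that it lies outside $A$, and $b_j$ the probability that it lies in $B$. Then
$$a_0=b_0\le2^{-L},\qquad a_{j+1}\le2a_j,\qquad b_{j+1}\le2a_jb_j .$$
For $j<L/2$ we have $2a_j\le2^{-L/2}$. Hence $a_{L/2}\le1/2$ and $b_{L/2}\le2^{-L-L^2/4}\le2^{-k-2}$.

These bounds hold for every cell. So with probability at least $1/4$, the set $B$ is empty and $A$ contains the fixed cell. We can thus derive, for each cell, that it has frequency 0. Successive unions complete the refutation. □

### 4.2 Derivations with Empty Contexts

We now show that no rules can shrink $B$ much faster than (5) does. In this subsection the context is empty, and all comparisons are proper and $t$-derivable from $E_\varepsilon$. Put
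$$\sigma=\frac1{2t^2},\qquad\delta=\frac{\sigma^\beta}{t^2},\qquad\eta=\delta\varepsilon^\beta,$$
$$N(u)=3t(\varepsilon u)^{-\beta},\qquad\Psi(u)=e^{2-N(u)}\quad(u>0),\qquad\Psi(0)=0.$$
On $(0,1/\varepsilon]$ we have $N\ge6$ and $\Psi''=\beta N(\beta N-\beta-1)\Psi/u^2\ge0$. So $\Psi$ is increasing and convex on $[0,1/\varepsilon]$.

**Definition 5** With a comparison $(A,B,r)$ we associate:

i) the numbers $s=1/r$ and $u=\max\{0,s-\sigma\}$;

ii) the family $D$ of all sets that exclude $A$;

iii) for $T\subseteq[k]$, the least size $d(T)$ of a set $V$ such that every superset of $T\cup V$ lies in $B$;

iv) the function $\phi(T)=1_D(T)\,e^{-\eta d(T)}$. □

By Lemma 4, $s\le1/\varepsilon$ and $d$ is finite. The function $\phi$ takes values in $[0,1]$ and is nondecreasing under inclusion. Our goal is an upper bound on $d(\emptyset)$.

Expectations below refer to a random $T$ that contains each index independently with probability $p=1/(8t)$. We use Harris' inequality [6]: under such a product distribution, nonnegative nondecreasing functions satisfy $\mathbb E\prod f_i\ge\prod\mathbb Ef_i$.

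Consider a step (1), and mark the objects of its $i$-th premise with the subscript $i$. Put $\lambda_i=y_ir_i/r>0$. Dividing by $r$ and using Lemma 4 gives
$$s1_A-1_B\le\sum_i\lambda_i(s_i1_{A_i}-1_{B_i}),\qquad\sum_i\lambda_i\le1. \tag{6}$$
Say that $i$ *threatens* $j$ if $i\ne j$ and $r_i\le t\lambda_i/\lambda_j$. Let $\kappa_j(T)$ be the sum of $r_i^\beta$ over those $i$ that threaten $j$ and have $T\notin D_i$. Then, for every premise $j$,
$$d(T)\le d_j(T)+\varepsilon^{-\beta}\kappa_j(T). \tag{7}$$

To see this, add to $T$ a set witnessing $d_j(T)$. For each $i$ counted in $\kappa_j(T)$, also add the excluding set from Lemma 4. At any superset of the result, term $j$ of (6) equals $-\lambda_j$. The terms that threaten $j$ are nonpositive, and each other term is less than $\lambda_j/t$. The sum is negative, so the superset lies in $B$. This proves (7), which in turn gives
$$\phi(T)\ge e^{-\delta\kappa_j(T)}\phi_j(T)\qquad\text{for }T\in D. \tag{8}$$

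**Lemma 6** Every such comparison satisfies $\mathbb E\phi\ge\Psi(u)$.

*Proof.* For a clause of $E_\varepsilon$, we have $\mathbb E\phi=p\ge e^{2-3t}\ge\Psi(u)$. Consider a step (6) whose premises satisfy the lemma. We may assume $u>0$. Write $n=N(u)$.

*Removing small contributions.* Call premise $i$ *weak* if $u_i=0$, that is, if $r_i\ge1/\sigma$. Let $\omega$ be the sum of $\lambda_i$ over the weak premises. For $Z\in A$, (6) implies
$$u\le\sum_{i:\,Z\in A_i}\lambda_iu_i .$$
As $A\ne\emptyset$, some premise is not weak, and so $\omega<1$. For premises that are not weak, put $w_i=\lambda_i/(1-\omega)$. These weights sum to at most 1.

Let $H=\{i:\lambda_iu_i>\omega u/t\}$, which contains no weak premise. The premises outside $H$ contribute at most $\omega u$ to the sum above. Therefore
$$u\le\sum_{i\in H:\,Z\in A_i}w_iu_i\qquad(Z\in A). \tag{9}$$
Call $S\subseteq H$ *blocking* if $\sum_{i\in H\setminus S}w_iu_i<u$. By (9), a blocking set is nonempty and satisfies $\bigcap_{i\in S}D_i\subseteq D$. Write $n_S=\sum_{i\in S}N(u_i)$.

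If a weak premise $i$ threatens some $j\in H$, then
$$r_i\le t\omega/\lambda_j<t^2u_j/u. \tag{10}$$

*Case 1: some blocking set $S$ has either $|S|\ge2$ and $n_S\le n+1$, or $|S|=1$ and $n_S\le n/2$.*

Choose $j\in S$ with $N(u_j)\ge n_S/t$. Then $(u_j/u)^\beta\le tn/n_S$. A premise $i$ that threatens $j$ satisfies either $r_i<1/\sigma$ or (10). In both cases $r_i^\beta\le t\sigma^{-\beta}\mu$, where $\mu=\max\{1,n/n_S\}$. Hence $\delta\kappa_j(T)\le\mu$ for all $T$.

Since $S$ is blocking, (8) gives $\phi\ge e^{-\mu}\prod_{i\in S}\phi_i$. By Harris' inequality,
$$\ln\mathbb E\phi\ge2|S|-n_S-\mu .$$
If $1\le n_S\le n+1$, then $n_S+\mu\le n+2$. If $2\le n_S\le n/2$, then $n_S+\mu\le n$. Under either alternative of this case we obtain $\ln\mathbb E\phi\ge2-n$, as required.

*Case 2: there is no such blocking set.*

Let $J$ be the set of $j\in H$ for which $\{j\}$ is blocking, and put $v=1-\sum_{j\in J}w_j$. For $j\in J$ we have $N(u_j)>n/2$, so $u_j<2u$. By (10), no weak premise threatens $j$. We claim that
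$$\sum_{j\in J}w_j\phi_j(T)\le(1-v/2)\,\phi(T)\qquad\text{for all }T. \tag{11}$$

Fix $T$. Let $I=\{j\in J:T\in D_j\}$ and $x=1-\sum_{j\in I}w_j\ge v$. If $I$ is empty, the left side of (11) is 0. Otherwise $T\in D$. Take $j\in I$. The premises counted in $\kappa_j(T)$ are not weak and lie outside $I$, so their weights sum to at most $x$. Each satisfies both $r_i<1/\sigma$ and $r_i\le tw_i/w_j$. Hence
$$\delta\kappa_j(T)\le1\qquad\text{and}\qquad\delta\kappa_j(T)\le\delta\sigma^{1-\beta}\frac{tx}{w_j}=\frac{\sigma x}{tw_j}.$$
Using (8) and $e^a\le1+2a$ for $0\le a\le1$, we obtain $w_j\phi_j(T)\le(w_j+2\sigma x/t)\phi(T)$. Summing over $I$ gives the factor $1-x+2\sigma x\le1-v/2$. This proves (11).

By (11) and the induction hypothesis, it remains to show that
$$\sum_{j\in J}w_j\Psi(u_j)\ge(1-v/2)\Psi(u). \tag{12}$$
Put $b=\sum_{j\in J}w_ju_j$. If $b\ge u$, then (12) follows from Jensen's inequality, with the remaining weight $v$ placed at 0.

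Suppose $b<u$. By (9), $H\setminus J$ is nonempty, so $v>0$. Put $u^*=(u-b)/v$. Apply Lemma 3 to the indices in $H\setminus J$, with the numbers $1/u_i$ in the role of $x_i$ and $w_iu_i/(u-b)$ in the role of $y_i$. Here $X\le1/u^*$. We obtain $S\subseteq H\setminus J$ with
$$\sum_{i\in H\setminus(J\cup S)}w_iu_i<u-b\qquad\text{and}\qquad n_S\le N(u^*).$$
The set $S$ is blocking and disjoint from $J$, so $|S|\ge2$. As Case 1 fails, $N(u^*)>n+1$. Thus $u^*<u$ and $\Psi(u^*)\le\Psi(u)/e$. Since $b+vu^*=u$, Jensen's inequality gives
$$\sum_{j\in J}w_j\Psi(u_j)\ge\Psi(u)-v\Psi(u^*)\ge(1-v/e)\Psi(u).$$
This implies (12). □

Lemma 6 says nothing about comparisons with a large ratio $r$. The next lemma covers them as well.

**Lemma 7** If $32t^2k^{-\alpha/2}\le\varepsilon\le1$, every such comparison has $d(\emptyset)\le k/(2t)$.

*Proof.* Put $K=t^3(\varepsilon\sigma)^{-2\beta}$. Since $\varepsilon\sigma\ge16k^{-\alpha/2}$ and $4^\beta\ge2t$, we have $K\le k/(16t)$. It therefore suffices to prove $d(\emptyset)\le k/(4t)+4K$.

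First suppose $s\ge2\sigma$, which includes the clauses of $E_\varepsilon$. Then $u\ge\sigma$. Lemma 6 and the inequality $d(\emptyset)\le|T|+d(T)$ give
$$e^{-N(\sigma)}\le\mathbb Ee^{-\eta d(T)}\le e^{-\eta d(\emptyset)}\big(1+p(e^\eta-1)\big)^k\le e^{-\eta d(\emptyset)+2p\eta k}.$$
Consequently,
$$d(\emptyset)\le2pk+N(\sigma)/\eta=k/(4t)+3K. \tag{13}$$

For general comparisons we use induction. In a step (6), let $j$ maximize $\lambda_j$. If nothing threatens $j$, then $d(\emptyset)\le d_j(\emptyset)$ by (7).

Otherwise, let $i$ threaten $j$. Then $s_i\ge1/t\ge2\sigma$, so (13) applies to premise $i$. Also $\lambda_i\ge r_i\lambda_j/t\ge\varepsilon\lambda_j/t$. Hence every $h$ that threatens $i$ has $r_h\le t^2/\varepsilon$. Applying (7) to premise $i$ gives
$$d(\emptyset)\le d_i(\emptyset)+t(t/\varepsilon)^{2\beta}\le k/(4t)+4K. \qquad\square$$

**Theorem 3** Let the context be empty and $32t^2k^{-\alpha/2}\le\varepsilon\le1$. Then $E_\varepsilon$ entails $\mathrm{fr}(M)\le2\varepsilon$, but no bound $\mathrm{fr}(M)\le c$ with $c<1$ is $t$-derivable from it.

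*Proof.* The entailment follows from (3). A bound with $c<1$ is a proper comparison whose set $B$ is the complement of $M$. It has $d(\emptyset)>k/2$, contrary to Lemma 7. □

In particular, the completeness asserted in [10, Theorem 4] cannot be read as saying that compilation finds every entailed range. Adding rules with boundedly many premises would not achieve this either.

### 4.3 The Loss in Consistency Checking

To obtain inconsistent programs, we combine $E_\varepsilon$ with a context $C_M$ that permits exactly the cells of $M$. By (3), $\langle C_M,E_\varepsilon^\gamma\rangle$ is inconsistent whenever $\gamma\varepsilon/(1+\varepsilon)<1/2$.

**Theorem 4** For all $k\ge1$ and $t\ge2$, the factors for flat programs satisfy
$$\frac{k^{\alpha/2}}{64t^2}\le R_t(k)\le256k^{\alpha/2},\qquad\frac{k^\alpha}8\le R_t^{\rm flat}(k)\le64k^\alpha .$$

*Proof.* The upper bounds are Lemma 5. Each lower bound needs proof only when it exceeds 1.

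*Arbitrary refutations.* Take a rational $\varepsilon$ with $32t^2k^{-\alpha/2}\le\varepsilon<1/2$. Let $\overline M$ be the complement of $M$ among all $2^k$ cells. Define the *lift* of a comparison $(A,B,r)$ over $M$ to be $(A,B\cup\overline M,r)$. We claim that the lift of every proper comparison derivable from $\langle C_M,E_\varepsilon\rangle$ is derivable from $E_\varepsilon$ with the empty context.

The lift of a clause of the program is entailed by the corresponding clause over all cells. Consider a step (1) over $M$ whose premises have derivable lifts. Lemma 7 gives sets $V_i$ of size at most $k/(2t)$, all of whose supersets lie in $B_i\cup\overline M$. Their union is a cell of $M$, and so it lies in every $B_i$. Evaluating (1) there gives $r\ge\sum y_ir_i$. This is exactly what the lifted inequality requires on $\overline M$, while on $M$ the inequality is unchanged. The claim follows.

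A refutation would lift to a proper comparison with $r=0$, contradicting Lemma 4. Yet the relaxation by $\gamma=1/(2\varepsilon)$ is inconsistent. Hence $R_t(k)\ge1/(2\varepsilon)$, and we let $\varepsilon$ decrease to $32t^2k^{-\alpha/2}$.

*Flat refutations.* Choose $\varepsilon$ so that $c_0=\varepsilon/(1+\varepsilon)$ satisfies $4k^{-\alpha}\le c_0<1/2$. Then $c_0^{-\beta}\le k/(2t)$. Suppose $\mathrm{fr}(A)\le c$ has a flat derivation from $\langle C_M,E_\varepsilon\rangle$, where $A\ne\emptyset$ and $c<1$. We claim that $A$ is excluded by a set of size at most $(c/c_0)^\beta$. This forces $c\ge c_0$, and so rules out a flat refutation.

The claim holds for the clauses of the program. After rescaling, a step (1) between flat clauses reads
$$1_A-c\le\sum y_i1_{A_i}-v,\qquad v=\sum y_ic_i,$$
where each $c_i<1$. The excluding sets $W_i$ of the premises have size at most $k/(2t)$. Their union is therefore a cell of $M$ outside every $A_i$, and evaluating there gives $v\le c$.

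On $A$ we have $\sum y_i1_{A_i}\ge1-c+v$. Apply Lemma 3 with the weights $y_i/(1-c+v)$ and with $x_i=c_i/c_0$. The resulting set $\bigcup_{i\in S}W_i$ excludes $A$. Its size is at most $(c/c_0)^\beta$, because $v/(1-c+v)\le c$. This proves the claim.

Hence $R_t^{\rm flat}(k)\ge1/(2c_0)$, and we let $c_0$ decrease to $4k^{-\alpha}$. □

## 5 Related Work

Empirical programs, their constraint versions, and chaining over complex predicate symbols are due to Ng and Subrahmanian [10]. Local rules for interval probabilities were also developed by Amarger, Dubois and Prade [2] and by Frisch and Haddawy [4]. Adams and Levine [1] used linear programming to bound the uncertainty of a conclusion by a weighted sum of the uncertainties of its premises. Our covers are bounds of that kind.

The closest earlier result is that of Lukasiewicz [9], who proves that all rule systems with boundedly many premises are incomplete over conjunctive events. His argument relies on the lack of events in which to store partial results, and he notes that his example can be handled once propositional events are allowed. Our lower bounds allow all propositional events, in both heads and bodies. For flat programs they also come with upper bounds of matching exponent.

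For $t=2$, the last assertion of Lemma 2 is the classical logarithmic bound on the ratio of integral to fractional covers [8], applied to $2^k$ cells. Definition 4 is a version of the standard example for that ratio. The gap between subadditive and additive set functions also underlies the pathological submeasures of Herer and Christensen [7]. Those results concern the union bound. They do not limit other rules, and Theorem 4 shows that other rules with two premises refute strictly more.

A single voting step is a known use of Markov's inequality. It goes back to Rüger [11] and is studied for uncertainty sets by Gasparin and Ramdas [5]. The idea of iterating a small gate on independent random copies is borrowed from amplification, as in Valiant [13], and is related to Schapire's recursive boosting [12]. Boppana [3] proved Valiant's amplification optimal among read-once formulas. Lemma 3 plays a similar role here, for weighted inferences that may reuse premises freely. We know of no earlier determination of the exponents in Theorems 1 and 4.

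## 6 Conclusions

For flat empirical programs and a fixed number of premises, we have determined the worst-case loss of chaining up to constant factors. It has order $k^\alpha$ for consequences and $k^{\alpha/2}$ for inconsistency. Changing the reference class leaves the first exponent unchanged and halves the second.

The upper bounds establish that derivations exist; we have not studied the cost of finding them. Two questions remain open here: the exact dependence of $R_t(k)$ on a growing $t$, and an upper bound to accompany Theorem 2 for programs with several reference classes.
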